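# Stalling and Local Convergence of Facet-Wise Minimum-Volume Enclosing Simplex Algorithms for Hyperspectral Unmixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum-volume enclosing simplex (MVES) algorithm of Chan, Chi, Huang, and Ma estimates $N$ endmembers through linear programs (LPs), each of which moves two facets of an enclosing simplex. We ask how many facets have to move together. For $N\ge3$ and any finite data set whose convex hull is not a simplex, every strict local minimizer of the volume is shown to be the endpoint of a curve of larger simplices that no two-facet LP can improve. We then study the analogous LP for $k<N$ facets, followed by a line search. For noiseless data with uniform pixel purity at least $1/\sqrt{k-1}$, randomly ordered updates started near the true simplex converge to it linearly in expectation. The threshold is sharp: just below it there are identifiable scenes on which a positive fraction of nearby starting points fail, in any update order. Finally, for noiseless data with pure pixels and $N\ge4$, the original cyclic order can miss the minimum volume by any factor. Random pairs with vertex LP solutions instead recover the endmembers exactly from every start, within $\mathcal O(N^2\log N)$ LPs with high probability.**

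***Index Terms*—Block coordinate methods, convex analysis, hyperspectral unmixing, linear programming, minimum-volume enclosing simplex, pixel purity.**

## I. Introduction

A pixel of a hyperspectral image usually records a mixture of several materials. Unmixing seeks the spectra of those materials (the endmembers) and their proportions (the abundances). Craig [1] proposed to read the endmembers off the smallest simplex that contains the pixels. Chan, Chi, Huang, and Ma [2] recast this criterion as determinant maximization over a polytope and attacked it by cyclic row-wise LPs. Their MVES algorithm is intended for scenes without pure pixels.

The criterion has since been studied closely. It was shown in [2] to identify the endmembers when pure pixels exist. Lin *et al.* [3] weakened this requirement to $\gamma>1/\sqrt{N-1}$, where $\gamma$ is the uniform pixel purity level, and Fu *et al.* [4] obtained a closely related guarantee. Barbarino, Gillis, and Saha [5] proved robustness to small noise. These results all concern the global minimizer.

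Less is known about the iterations that search for it. Minimum volume simplex analysis [6] changes all facets simultaneously. So does its soft-constrained relative SISAL, for which a stationarity guarantee was proved in [7]. Huang and Fu [8] designed another algorithm for Craig's criterion in order to obtain better convergence properties. The inscribed-ellipsoid approach [9] avoids nonconvexity at the price of facet enumeration. It is also well known that coordinate methods may stop at nonstationary points when constraints couple the blocks; see [10] for a general treatment of such constraints. To our knowledge, it has not been determined on which data the LPs of [2] stall, or how the block size needed to prevent this depends on purity.

In this paper, we answer these questions for $N\ge3$.

1. Unless the data hull is a simplex, two-facet updates have nonstationary fixed points arbitrarily near every strict local minimizer, with or without noise (Theorem 1). In a natural noiseless random model with $N\ge4$, the cyclic algorithm stalls from an open set of nearby starts with probability tending to one (Propositions 1 and 2).
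2. For noiseless data and $2\le k<N$, random $k$-facet updates converge locally on all scenes with $\gamma\ge\gamma_0$ if and only if $\gamma_0\ge1/\sqrt{k-1}$ (Theorems 2 and 3). The block size thus takes the place that $N$ has in the threshold of [3].
3. With pure pixels and no noise, the cyclic order can fail when $N\ge4$, whereas random pairs with vertex LP solutions succeed from every start (Theorem 4).

Section II defines the updates, and Section III derives their optimality conditions. Section IV contains the main results. Section V gives two examples, and Section VI concludes. The following notation is used.

| Symbol | Meaning |
|---|---|
| $\mathbf 1$, $\mathbf e_i$, $\mathbf I$ | All-one vector, $i$th unit vector, identity matrix |
| $\succeq$ | Entrywise inequality |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_1$ | Euclidean norm; sum of the moduli of all entries |
| $\Delta$, $\Delta_i$ | $\{\mathbf s\in\mathbb R^N:\mathbf s\succeq\mathbf 0,\ \mathbf 1^T\mathbf s=1\}$; its facet $s_i=0$ |
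| $\sigma_{ij}\mathbf p$ | The vector $\mathbf p$ with entries $i$ and $j$ exchanged |

## II. Problem Statement and Assumptions

Consider pixels $\mathbf x[n]=\mathbf A\mathbf s[n]$, $n=1,\dots,L$, generated by $N\ge3$ endmembers, under the following assumptions.

**A1)** $\mathbf s[n]\in\Delta$ for all $n$.

**A2)** $\mathbf A$ has full column rank, and the $\mathbf s[n]$ span $\mathbb R^N$.

The *uniform pixel purity level* [3] is

$$\gamma=\sup\big\{r\le1:\ \{\mathbf s\in\Delta:\|\mathbf s\|\le r\}\subseteq\mathrm{conv}\{\mathbf s[1],\dots,\mathbf s[L]\}\big\}.$$

Every endmember has a pure pixel exactly when $\gamma=1$. Let $\mathcal C$ be the cone generated by the $\mathbf s[n]$, and let $\mathcal K=\{\mathbf f:\mathbf f^T\mathbf s[n]\ge0\ \forall n\}$ be its dual.

A simplex in the affine hull of the data has vertices $\mathbf A\boldsymbol\beta_i$ with $\mathbf 1^T\boldsymbol\beta_i=1$. Put $\mathbf B=[\boldsymbol\beta_1,\dots,\boldsymbol\beta_N]$ and $\mathbf Q=\mathbf B^{-1}$. The $i$th row $\mathbf f_i^T$ of $\mathbf Q$ defines the $i$th facet, and the volume is $1/|\det\mathbf Q|$ times that of the true simplex. The MVES problem is therefore

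$$\boxed{\ \max\ |\det\mathbf Q|\quad\text{s.t.}\quad \mathbf f_i\in\mathcal K\ \ \forall i,\qquad \textstyle\sum_{i=1}^N\mathbf f_i=\mathbf 1.\ }\tag{1}$$

The true simplex is $\mathbf Q=\mathbf I$, up to row permutations. By [3, Theorem 2], the permutation matrices are the only solutions of (1) when $\gamma>1/\sqrt{N-1}$.

Open sets and Lebesgue measure refer to the affine space $\mathbf 1^T\mathbf Q=\mathbf 1^T$. The feasible set of (1) is a polytope with nonempty interior there, since it contains all column-stochastic matrices. A *start* is a nonsingular feasible matrix.

For a block $\mathcal I\subseteq\{1,\dots,N\}$ of size $k\ge2$, linearizing $\log|\det\mathbf Q|$ gives the LP

$$\boxed{\ \delta_{\mathcal I}(\mathbf Q)=\max\ \sum_{i\in\mathcal I}(\mathbf f_i'-\mathbf f_i)^T\boldsymbol\beta_i\quad\text{s.t.}\quad\mathbf f_i'\in\mathcal K,\quad\sum_{i\in\mathcal I}\mathbf f_i'=\sum_{i\in\mathcal I}\mathbf f_i.\ }\tag{2}$$

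This LP is affinely invariant, so it can be formed from the data without knowing $\mathbf A$. Let $\mathbf Q'$ be $\mathbf Q$ with the rows in $\mathcal I$ replaced by a solution. A *$k$-facet update* moves to the point of the segment $[\mathbf Q,\mathbf Q']$ with the largest $|\det|$, taking the farthest one in a tie. This is a block Frank–Wolfe step [11].

For $\mathcal I=\{i,j\}$, write $\mathbf f_i'=\mathbf f_i+\mathbf v$ and $\mathbf f_j'=\mathbf f_j-\mathbf v$. Then

$$\det\mathbf Q'/\det\mathbf Q=1+\mathbf v^T(\boldsymbol\beta_i-\boldsymbol\beta_j),\tag{3}$$

and exchanging $\mathbf f_i'$ with $\mathbf f_j'$ reverses the sign of the determinant. Hence the update is $\mathbf Q'$ itself, and it maximizes $|\det|$ over the block.

For $j=N$ this is the subproblem [2, (38)]. The two LPs in [2, (39)] are mirror images under the exchange, and in exact arithmetic the rule in [2, Table I] always selects the same one. After at most one relabeling, the algorithm of [2] thus performs two-facet updates in the *cyclic order* $\{1,N\},\dots,\{N-1,N\}$.

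We call $\mathbf Q$ a *$k$-facet fixed point* if $\delta_{\mathcal I}(\mathbf Q)=0$ for all blocks of size $k$. It is *strict* if it is the only solution of each of those LPs. No solver and no update order can leave a strict fixed point.

## III. Some Convex Analysis of Facet Updates

### A. Optimality Conditions

***Lemma 1. (Duality):*** For every start $\mathbf Q$ and block $\mathcal I$,

$$\delta_{\mathcal I}(\mathbf Q)=\min_{\mathbf y}\Big\{\sum_{i\in\mathcal I}\mathbf f_i^T(\mathbf y-\boldsymbol\beta_i):\ \mathbf y-\boldsymbol\beta_i\in\mathcal C\ \ \forall i\in\mathcal I\Big\}.$$

*Proof:* With multiplier $\mathbf y$, the Lagrangian of (2) is $\sum_{i\in\mathcal I}(\mathbf f_i-\mathbf f_i')^T(\mathbf y-\boldsymbol\beta_i)$. Its supremum over $\mathbf f_i'\in\mathcal K$ is finite exactly when every $\mathbf y-\boldsymbol\beta_i$ lies in $\mathcal C$, and is then attained at $\mathbf f_i'=\mathbf 0$. LP duality gives the claim. ■

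Define the *contact cone* of facet $i$ by $\mathcal F_i=\{\mathbf p\in\mathcal C:\mathbf f_i^T\mathbf p=0\}$.

***Lemma 2. (Chord Condition):*** A start $\mathbf Q$ solves the LP for $\{i,j\}$ if and only if $\boldsymbol\beta_j-\boldsymbol\beta_i\in\mathcal F_i-\mathcal F_j$. It is the only solution if and only if $\boldsymbol\beta_j-\boldsymbol\beta_i$ is interior to $\mathcal F_i-\mathcal F_j$.

*Proof:* There are finitely many pixels, so $\mathbf v$ is a feasible direction exactly when it is nonnegative on $\mathcal F_i$ and nonpositive on $\mathcal F_j$. These directions form the dual cone of $\mathcal F_i-\mathcal F_j$. By (3), optimality means $\mathbf v^T(\boldsymbol\beta_j-\boldsymbol\beta_i)\ge0$ on that dual cone. Uniqueness means strict inequality for $\mathbf v\ne\mathbf 0$. ■

In geometric terms, a pair of facets cannot be improved once a chord of the data hull joins them parallel to the edge $\boldsymbol\beta_i\boldsymbol\beta_j$.

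### B. Tilting One Facet

Let the $\mathcal F_j$ now be the contact cones at $\mathbf Q=\mathbf I$. Take $\boldsymbol\phi\neq\mathbf 0$ with $\phi_i=0$ that is nonnegative on $\mathcal F_i$, and define $\mathbf Q_t$ by

$$\mathbf f_i=\mathbf e_i+t\boldsymbol\phi,\qquad\mathbf f_j=(1-t\phi_j)\mathbf e_j\quad(j\ne i).\tag{4}$$

For small $t>0$ this matrix is feasible. Its $i$th contact cone is $\mathcal F_i\cap\boldsymbol\phi^\perp$, and the others are unchanged. Direct calculation gives

$$\det\mathbf Q_t=\prod_{j\ne i}(1-t\phi_j),\qquad\boldsymbol\beta_j-\boldsymbol\beta_i=\frac{\mathbf e_j-\mathbf e_i}{1-t\phi_j}.\tag{5}$$

***Lemma 3. (Exchanged Abundances):*** Let $j\ne i$, and suppose $\mathbf p\in\mathcal F_i\cap\boldsymbol\phi^\perp$ satisfies $p_j>0$ and $\sigma_{ij}\mathbf p\in\mathcal F_j$. Then, for small $t>0$, $\mathbf Q_t$ solves its LP for $\{i,j\}$. It is the only solution if $\sigma_{ij}\mathbf p$ is interior to $\mathcal F_j$ within the hyperplane $s_j=0$.

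*Proof:* We have $\mathbf p-\sigma_{ij}\mathbf p=p_j(\mathbf e_j-\mathbf e_i)$, so (5) and Lemma 2 give the first claim. In the interior case, consider $\lambda\mathbf p-\mathbf q$ with $\lambda$ near $1$ and $\mathbf q\in\mathcal F_j$ near $\sigma_{ij}\mathbf p$. Since $p_j>0$, these vectors fill a neighborhood of $\mathbf p-\sigma_{ij}\mathbf p$ in $\mathbb R^N$. ■

## IV. Convergence Analysis

### A. Two-Facet Updates Without Pure Pixels

The first result needs no signal model. Let $\mathcal X$ be any finite set that affinely spans $\mathbb R^{N-1}$, such as a set of noisy dimension-reduced pixels. Given an enclosing simplex $T$, take the barycentric coordinates with respect to $T$ as the $\mathbf s[n]$, so that $T$ becomes $\mathbf Q=\mathbf I$. Let $\mathcal P_i=\mathcal F_i\cap\Delta$ be the part of facet $i$ covered by the data hull, and put

$$\pi_i=\sup\Big\{\prod_{a\ne i}s_a:\ \mathbf s\in\Delta_i\setminus\mathcal P_i\Big\},$$

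with $\pi_i=0$ if $\mathcal P_i=\Delta_i$.

***Theorem 1. (Stalling Near Every Strict Minimizer):*** Let $T\ne\mathrm{conv}\,\mathcal X$ be a strict local minimizer of volume among simplices enclosing $\mathcal X$. Then there is a continuous curve $T_t$, $0\le t<t_0$, with $T_0=T$ and strictly increasing volume, such that every $T_t$ with $t>0$ is a two-facet fixed point but not a stationary point of (1).

These fixed points are strict if some $\mathcal P_i$ has dimension below $N-2$, or if a single index attains $\max_i\pi_i$.

*Proof:* By (3) and strict local minimality, $\mathbf I$ is a strict two-facet fixed point.

For every tilt (4), local minimality and (5) give $\mathbf 1^T\boldsymbol\phi\ge0$. By Farkas' lemma, the centroid of each $\Delta_i$ therefore lies in $\mathcal P_i$; this is Klee's centroid condition [12]. Moreover, $-\log\det\mathbf Q_t$ is strictly convex with nonnegative derivative at $0$, so its derivative is positive for $t>0$. Every tilt thus has increasing volume and is nonstationary. It remains to find a tilt consisting of fixed points.

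Suppose first that some $\mathcal P_i$ has dimension below $N-2$. Choose $\boldsymbol\phi\ne\mathbf 0$ with $\phi_i=0$ and orthogonal to $\mathcal F_i$. The tilt changes no contact cone, so the interior condition of Lemma 2 persists for all pairs when $t$ is small.

Otherwise, choose $i$ with the largest $\pi_i$. Some vertex of $\Delta$ is outside the data hull, so some $\Delta_j\setminus\mathcal P_j$ is nonempty and relatively open. Hence $\pi_i>0$. Let $\mathbf p$ attain $\pi_i$ on the closure of $\Delta_i\setminus\mathcal P_i$. Then $p_j>0$ for all $j\ne i$.

We claim that, for every $j$,

$$\mathbf q\in\Delta_j,\quad\prod_{a\ne j}q_a\ge\pi_i\quad\Longrightarrow\quad\mathbf q\in\mathcal P_j.\tag{6}$$

This holds if $\mathbf q$ is the centroid of $\Delta_j$. If not, the points strictly between $\mathbf q$ and the centroid have product greater than $\pi_i\ge\pi_j$, by log-concavity. They lie in the closed set $\mathcal P_j$, and therefore so does $\mathbf q$.

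By (6), $\mathbf p\in\mathcal P_i$ and $\sigma_{ij}\mathbf p\in\mathcal P_j$ for all $j\ne i$. Since $\mathbf p$ is a boundary point of $\mathcal F_i$ within $s_i=0$, some $\boldsymbol\phi$ admissible in (4) vanishes at $\mathbf p$. For this tilt, Lemma 3 handles all pairs containing $i$. The other pairs keep their contact cones and remain strict by continuity.

Finally, if $\pi_j<\pi_i$, then a neighborhood of $\sigma_{ij}\mathbf p$ in $\mathrm{aff}\,\Delta_j$ lies in $\mathcal P_j$. Lemma 3 then gives uniqueness for $\{i,j\}$. ■

In particular, Theorem 1 applies to the true simplex of every noiseless scene with $1/\sqrt{N-1}<\gamma<1$. We next show that stalling need not be confined to exceptional starts. From here on, A1) and A2) hold and $\mathbf I$ is the true simplex.

***Proposition 1. (Capture in One Cycle):*** Suppose a vertex $\mathbf p$ of $\mathcal P_N$ is such that $\sigma_{jN}\mathbf p$ is interior to $\mathcal P_j$ within $\mathrm{aff}\,\Delta_j$ for every $j<N$. Then every neighborhood of $\mathbf I$ contains a nonempty open set of starts from which the cyclic algorithm stops moving after one cycle, at a wrong simplex.

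*Proof:* The hypothesis forces $p_j>0$ for all $j<N$. Choose a tilt of facet $N$ and a small $t>0$ so that this facet touches the data only at $\mathbf p$. By Lemma 3, $\mathbf Q_t$ is the only solution of its LP for each $\{j,N\}$.

For a start $\mathbf Q$ near $\mathbf Q_t$, put $\mathbf w=\mathbf f_j+\mathbf f_N$ and define

$$\mathbf f_j'=(\mathbf w^T\mathbf p/p_j)\,\mathbf e_j,\qquad\mathbf f_N'=\mathbf w-\mathbf f_j'.$$

The map $\mathbf Q\mapsto\mathbf Q'$ is continuous and fixes $\mathbf Q_t$. The row $\mathbf f_N'$ vanishes at $\mathbf p$ and, by continuity, is positive at all other pixels. Thus $\mathbf Q'$ is feasible, and its contact cones $j$ and $N$ are those of $\mathbf Q_t$. By Lemma 2 and continuity, $\mathbf Q'$ uniquely maximizes the determinant over this block. It is therefore the update of $\mathbf Q$.

If the start is close enough to $\mathbf Q_t$, this argument applies throughout one cycle. The resulting matrix is near $\mathbf Q_t$ and has all the same contact cones, so no later update changes it. Every neighborhood of $\mathbf Q_t$ meets the interior of the feasible polytope, which gives the open set. ■

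***Proposition 2. (Random Scenes):*** Fix $N\ge4$ and $1/\sqrt{N-1}<\rho<1$. For each $j$, draw $n$ abundance vectors uniformly from $\{\mathbf s\in\Delta_j:\|\mathbf s\|\le\rho\}$, all independently. Add any further pixels with strictly positive abundances. Then the hypothesis of Proposition 1 holds with probability tending to one as $n\to\infty$.

*Proof:* We use a cap construction familiar from random polytopes [13]. The maps $\sigma_{jN}$ turn the $N$ samples into independent uniform samples from one convex body of dimension $d=N-2\ge2$. Fix $m$ points on the spherical part of its boundary. For large $n$, cut off disjoint caps of probability $1/n$ at these points.

Each cap, being a convex body, contains a simplex with a fraction $d^{-d}$ of its volume. In that simplex take small disjoint regions, fixed in barycentric coordinates: $U_0$ near the centroid and $U_1,\dots,U_{d+1}$ near the vertices. Choose them so that any selection of one point from each of $U_1,\dots,U_{d+1}$ has $U_0$ in the interior of its hull.

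Call a cap good if sample $N$ has exactly one point in it, that point lies in $U_0$, and every other sample meets all of $U_1,\dots,U_{d+1}$. That point is then the required vertex. The sample counts in the regions and in the remainders of the caps converge jointly to independent Poisson variables. So the probability that no cap is good tends to $(1-c)^m$, where $c>0$ depends only on $N$. Since $m$ is arbitrary, the claim follows. ■

### B. The Purity Threshold for $k$-Facet Updates

***Lemma 4. (Purity Margin):*** Let $2\le k\le N$ and $\gamma\ge1/\sqrt{k-1}$. There is $\kappa\in(0,1]$ such that

$$\sum_{a\in\mathcal J}f_a\ge\kappa\sum_{a\in\mathcal J}|f_a|\qquad\text{for all }\mathbf f\in\mathcal K\text{ and }|\mathcal J|\ge k-1.\tag{7}$$

If $\gamma>1/\sqrt{k-1}$, one may take $\kappa=\sqrt{1-1/((k-1)\gamma^2)}$.

*Proof:* It suffices to treat $|\mathcal J|=k-1$, since larger sets follow by summing over their subsets of this size.

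In the strict case, let $z_a=1-\kappa\,\mathrm{sign}(f_a)$ on $\mathcal J$ and $z_a=0$ elsewhere. On $\mathcal J$ we have $z_a^2\le2z_a-(1-\kappa^2)$. With bars denoting averages over $\mathcal J$,

$$\overline{z^2}\le2\bar z-(1-\kappa^2)\le\bar z^2/(1-\kappa^2).$$

Thus $\mathbf z/(\mathbf 1^T\mathbf z)$ has norm at most $\gamma$ and lies in the data hull. Hence $\mathbf f^T\mathbf z\ge0$, which is (7).

In the equality case, the uniform mixture $\mathbf u$ on $\mathcal J$ lies in the hull, so $\mathbf f^T\mathbf u\ge0$. Suppose $\mathbf f^T\mathbf u=0$. Take $b\notin\mathcal J$ and any zero-sum $\mathbf z$ supported on $\mathcal J$. For $C$ large and $|t|$ small, the point

$$(1-Ct^2)(\mathbf u+t\mathbf z)+Ct^2\mathbf e_b$$

lies in $\Delta$ and has norm at most $\gamma$. Using both signs of $t$ gives $\mathbf f^T\mathbf z=0$. So $\mathbf f$ is constant on $\mathcal J$, and hence zero there.

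Consequently, some $\kappa>0$ works for all $\mathcal J$ and the finitely many extreme rays of $\mathcal K$. The triangle inequality extends (7) to all of $\mathcal K$. ■

We measure the error by $\varepsilon(\mathbf Q)=\sum_{i\ne a}|Q_{ia}|$. For a feasible matrix, it vanishes only at $\mathbf I$.

***Theorem 2. (Local Convergence):*** Let $2\le k\le N$ and $\gamma\ge1/\sqrt{k-1}$, with $\kappa$ as in Lemma 4. Perform $k$-facet updates on independent, uniformly random blocks, using any LP solutions. If the start satisfies $\varepsilon(\mathbf Q^{(0)})\le\kappa^4/(4000k)$, then

$$\mathbb E\,\varepsilon(\mathbf Q^{(r)})\le\frac3\kappa\left(1-\frac{\kappa}{6N^4\binom Nk}\right)^{r}\varepsilon(\mathbf Q^{(0)}).$$

In particular, $\mathbf Q^{(r)}\to\mathbf I$ almost surely.

*Proof:* For any feasible $\mathbf Q$, the columns of $\mathbf Q-\mathbf I$ sum to zero. Write $\varepsilon=\varepsilon(\mathbf Q)$ and apply (7) to the off-diagonal part of each row. This gives

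$$\|\mathbf Q-\mathbf I\|_1\le2\varepsilon,\qquad\kappa\varepsilon\le N-\mathrm{tr}\,\mathbf Q\le\varepsilon.\tag{8}$$

The norm $\|\cdot\|_1$ is submultiplicative, so the logarithmic series yields

$$|\log\det(\mathbf I+\mathbf X)-\mathrm{tr}\,\mathbf X|\le\|\mathbf X\|_1^2\qquad\text{if }\|\mathbf X\|_1\le\tfrac12.\tag{9}$$

Hence $\Gamma=-\log\det\mathbf Q$ satisfies

$$\kappa\varepsilon/2\le\Gamma\le3\varepsilon/2\qquad\text{if }\varepsilon\le\kappa/8.\tag{10}$$

In Steps 1–3, assume $\varepsilon\le\varepsilon_0:=3\kappa^3/(4000k)$. Then $\|\mathbf B-\mathbf I\|_1\le4\varepsilon$.

*Step 1: All LP solutions stay close.* Let $\mathbf Q'$ solve (2) for any block, and put $\varepsilon'=\varepsilon(\mathbf Q')$. By (8),

$$0\le\delta_{\mathcal I}=\mathrm{tr}(\mathbf Q'\mathbf B)-N\le-\kappa\varepsilon'+4\varepsilon+8\varepsilon\varepsilon'\le4\varepsilon-\kappa\varepsilon'/2.$$

Therefore

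$$\delta_{\mathcal I}\le4\varepsilon,\qquad\varepsilon'\le8\varepsilon/\kappa\le\kappa/8.\tag{11}$$

*Step 2: Some block has a large LP value.* Let row $i$ contain an off-diagonal entry of modulus at least $\varepsilon/N^2$. Sort the off-diagonal entries of that row as $q_1\le\dots\le q_{N-1}$, and put $c=q_{k-1}$. By (7), $q_1+\dots+q_{k-1}\ge0$. So $c\ge0$, and the negative entries have total modulus $\nu\le(k-1)c$.

Let $\mathcal J$ consist of the positions of $q_1,\dots,q_{k-2}$ and $q_{N-1}$, and take $\mathcal I=\mathcal J\cup\{i\}$. The set $\mathcal J$ covers all negative entries and the largest entry, so

$$m:=\sum_{j\in\mathcal J}|Q_{ij}|\ge\varepsilon/N^2.$$

Also $Q_{ia}\ge c$ for all $a\notin\mathcal I$.

Let $\mathbf y$ be optimal in Lemma 1 and put $\mathbf p=\mathbf y-\boldsymbol\beta_i\succeq\mathbf 0$. Let $u=\max_{a\notin\mathcal I}p_a$, with $u=0$ if $k=N$. Each term of the dual objective lies in $[0,\delta_{\mathcal I}]$. Hence $\mathbf f_i^T\mathbf p\le\delta_{\mathcal I}$, and $\mathbf f_j^T\mathbf p\le1+\delta_{\mathcal I}$ for $j\in\mathcal J$. By (8) and (11),

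$$p_j\le1+4\varepsilon+2\varepsilon\max_ap_a\qquad(j\in\mathcal I).$$

This implies $\max_ap_a\le u+2$. In the other direction, $\mathbf y\succeq\boldsymbol\beta_j$ gives $p_j\ge B_{jj}-B_{ji}$. Thus

$$1-4\varepsilon\le p_j\le1+8\varepsilon+2\varepsilon u\qquad(j\in\mathcal J).$$

Using (7), $Q_{ii}p_i\ge0$, and $2\varepsilon\nu\le c$, we obtain

$$\delta_{\mathcal I}\ge\mathbf f_i^T\mathbf p\ge\sum_{j\in\mathcal J}Q_{ij}p_j+cu\ge(\kappa-8\varepsilon)m+(c-2\varepsilon\nu)u\ge\frac{\kappa\varepsilon}{2N^2}.$$

*Step 3: That block reduces the volume.* For this block, put $\mathbf X=(\mathbf Q'-\mathbf Q)\mathbf B$. Then $\mathrm{tr}\,\mathbf X=\delta_{\mathcal I}$ and

$$\|\mathbf X\|_1\le(2\varepsilon+2\varepsilon')(1+4\varepsilon)\le19\varepsilon/\kappa.$$

The point $(\mathbf I+\mathbf X/N^2)\mathbf Q$ lies on the search segment. By (9) and (10), the update decreases $\Gamma$ by at least

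$$\frac{\kappa\varepsilon}{2N^4}-\frac{361\varepsilon^2}{\kappa^2N^4}\ge\frac{\kappa\varepsilon}{4N^4}\ge\frac{\kappa\Gamma}{6N^4}.$$

*Step 4: Iteration.* By (11) and convexity of $\varepsilon$, the bound (10) holds along every search segment that starts in $\{\varepsilon\le\varepsilon_0\}$. Since $\Gamma$ never increases, induction gives

$$\varepsilon(\mathbf Q^{(r)})\le3\varepsilon(\mathbf Q^{(0)})/\kappa\le\varepsilon_0\qquad\text{for all }r.$$

At each iteration, the block of Step 2 is drawn with probability $1/\binom Nk$. Taking expectations and using (10) proves the stated bound. That bound is summable in $r$, which gives almost sure convergence. ■

When $\gamma>1/\sqrt{k-1}$, the admissible initial error depends on neither $N$ nor $L$. The purity requirement cannot be lowered, even by solving each block problem exactly.

***Theorem 3. (Sharpness):*** Let $2\le k<N$ and $\gamma_0<1/\sqrt{k-1}$. There is a scene with $\gamma>\max\{\gamma_0,1/\sqrt{N-1}\}$ having the following property. In every sufficiently small ball about $\mathbf I$, at least a fixed positive fraction of the starts generate iterates bounded away from all permutation matrices.

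This holds for every sequence of blocks of size $k$ and every choice of LP solutions. It also holds if each update maximizes $|\det\mathbf Q'|$ globally under the constraints of (2).

*Proof:* Let $\mathcal D=\{1,\dots,k-1\}$. Put $\phi_a=-1$ on $\mathcal D$ and $\phi_a=\omega$ elsewhere, where $\omega\ge k$. Take as abundances the vertices of

$$\{\mathbf s\in\Delta:\boldsymbol\phi^T\mathbf s\ge0\}=\Big\{\mathbf s\in\Delta:\sum_{a\in\mathcal D}s_a\le\frac{\omega}{\omega+1}\Big\}.$$

By the Cauchy–Schwarz inequality, $\gamma\ge\omega/((\omega+1)\sqrt{k-1})$. This is large enough once $\omega$ is large.

By Farkas' lemma, every feasible matrix has a representation

$$\mathbf f_i=\mathbf z_i+\tau_i\boldsymbol\phi,\qquad\mathbf z_i\succeq\mathbf 0,\quad\tau_i\ge0.$$

To a representation we assign the potential

$$\Psi=\sum_{i=1}^N\tau_i-\sum_{a\in\mathcal D}\sum_{i\ne a}z_{ia}.$$

Since $k<N$, each $i$ admits some $b\notin\mathcal D\cup\{i\}$, and then $Q_{ib}\ge\omega\tau_i$. Hence

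$$\varepsilon(\mathbf Q)\ge\omega\Psi.\tag{12}$$

We will carry a representation along the iteration so that $\Psi$ never decreases.

*Step 1: The iterates stay near $\mathbf I$.* Fix a small neighborhood $U$ of $\mathbf I$. By [3, Theorem 2] and compactness, a feasible matrix with $|\det|$ close enough to $1$ lies in $U$ after a row permutation. Since $|\det|$ never decreases, this applies to all iterates of a start close enough to $\mathbf I$.

An LP update $\mathbf Q^+$ of $\mathbf Q\in U$ satisfies $\mathrm{tr}(\mathbf Q^+\mathbf B)\ge N$. A nontrivial permutation matrix has trace at most $N-2$, so $\mathbf Q^+\in U$. For an exact update, the permutation can involve only rows of the block, and we relabel those rows. The relabeled maximizer lies in $U$ and, by first-order optimality, solves (2) with its own vertices in the objective.

In both cases, the next iterate lies on a segment $[\mathbf Q,\mathbf Q']$, where $\mathbf Q'$ maximizes $\sum_{i\in\mathcal I}(\mathbf f_i')^T\boldsymbol\beta_i$ over the block for some matrix $\mathbf B$ near $\mathbf I$.

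*Step 2: The potential does not decrease.* Put $\mathbf w=\sum_{i\in\mathcal I}\mathbf f_i$. Consider all representations of feasible block rows with a given total $\tau=\sum_{i\in\mathcal I}\tau_i$. They exist exactly when $\tau\ge0$ and $\mathbf w-\tau\boldsymbol\phi\succeq\mathbf 0$. Their best objective value is

$$\sum_{a=1}^N(w_a-\tau\phi_a)\max_{i\in\mathcal I}B_{ai}+\tau\max_{i\in\mathcal I}\boldsymbol\phi^T\boldsymbol\beta_i.\tag{13}$$

Take any representation $(\mathbf z_i',\tau_i')$ of the block rows of $\mathbf Q'$, and let $d$ be the resulting change in $\tau$. For $a\in\mathcal I$, the first maximum in (13) is attained only at $i=a$. Optimality therefore forces $z_{ia}'=0$ for distinct $i,a\in\mathcal I$.

Expression (13) is affine in $\tau$. At $\mathbf B=\mathbf I$, its slope is $\max_{i\in\mathcal I}\phi_i-\sum_{i\in\mathcal I}\phi_i$. If $\mathcal D\subseteq\mathcal I$, this equals $k-1>0$. Otherwise $\mathcal I$ has at least two elements outside $\mathcal D$, and the slope is at most $k-2-\omega<0$. These signs persist when $U$ is small. Hence $d\ge0$ if $\mathcal D\subseteq\mathcal I$, and $d\le0$ otherwise.

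For $a\in\mathcal D\setminus\mathcal I$, the sum $\sum_{i\in\mathcal I}z_{ia}=w_a+\tau$ changes by $d$. For $a\in\mathcal D\cap\mathcal I$, the sum over $i\in\mathcal I\setminus\{a\}$ drops to zero. Consequently,

$$\Psi'-\Psi\ge d\,(1-|\mathcal D\setminus\mathcal I|)\ge0.$$

Interpolating the representations gives the same conclusion along the segment. By (12), a sufficiently close start with $\Psi>0$ stays bounded away from $\mathbf I$. By Step 1, it also stays away from the other permutation matrices.

*Step 3: Many starts have $\Psi>0$.* For small $t>0$, take $\mathbf z_i=(1-t\phi_i)\mathbf e_i$, $\tau_N=t$, and all other $\tau_i=0$. This represents a feasible matrix $\bar{\mathbf Q}$ with $\Psi=t$.

Fix a small $\lambda>0$. As $\mathbf W$ ranges over the entrywise positive column-stochastic matrices, $(1-\lambda)\bar{\mathbf Q}+\lambda\mathbf W$ ranges over an open set. Its members have representations with

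$$\Psi\ge(1-\lambda)t-\lambda(k-1)>0.$$

The identity has a representation with $\Psi=0$, so contracting this open set toward $\mathbf I$ preserves $\Psi>0$. The contracted copies occupy a fixed fraction of every small ball. ■

For $1/\sqrt{N-1}<\gamma_0\le1$, Theorems 2 and 3 determine the smallest block size that ensures local convergence on all noiseless scenes with $\gamma\ge\gamma_0$:

$$\boxed{\,k=1+\lceil\gamma_0^{-2}\rceil.\,}\tag{14}$$

Two facets per update give this guarantee only with pure pixels. Three give it whenever $\gamma\ge1/\sqrt2$, however many endmembers are present.

### C. Two-Facet Updates With Pure Pixels

When $\gamma=1$, a global guarantee is possible, but the update order matters.

***Theorem 4. (Random and Cyclic Orders):*** Suppose every endmember has a pure pixel.

(a) Draw the pairs independently and uniformly, and let the solver return an optimal vertex of each LP. From every start,

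$$\Pr\{\mathbf Q^{(r)}\text{ is not a permutation matrix}\}\le N(N-1)\Big(1-\tbinom N2^{-1}\Big)^r.$$

Thus $\lceil\binom N2\log(N^2/\zeta)\rceil$ LPs recover the endmembers exactly with probability at least $1-\zeta$.

(b) For $N\ge4$ and every $V>1$, there is a nonempty open set of starts from which the cyclic order, with any solver, keeps the volume above $V$ times the minimum forever.

*Proof:* Here $\mathcal K=\mathbb R_+^N$, so the feasible matrices are the column-stochastic ones. The LP for $\{i,j\}$ ranges over the box $\mathbf 0\preceq\mathbf f_i'\preceq\mathbf f_i+\mathbf f_j$.

(a) At a vertex of the box, each sum $Q_{ia}+Q_{ja}$ is assigned entirely to row $i$ or entirely to row $j$. In each column, initially place one token on every row. When $\{i,j\}$ is updated, move the tokens on those two rows to the row receiving the sum, choosing either row if the sum is zero. Every nonzero entry then always carries a token.

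Tokens that meet stay together. Given the past, two separated tokens of one column meet in the next update with probability $1/\binom N2$, whatever the solver does. This is the merging mechanism of Kingman's coalescent [14].

Apply a union bound over the $N$ columns and, in each column, the $N-1$ pairs containing its first token. Outside an event of the stated probability, every column is a unit vector. The determinant has remained nonzero, so the matrix is a permutation matrix.

(b) For small $\eta>0$, let $\bar{\mathbf Q}$ be block diagonal with blocks

$$\begin{bmatrix}\eta&0&1/2\\1-\eta&1-\eta&0\\0&\eta&1/2\end{bmatrix}\qquad\text{and}\qquad\mathbf I_{N-3}.$$

Its determinant is $\eta(1-\eta)<1/V$, and every nonzero entry has a positive cofactor.

The LP coefficient of $Q'_{ia}$ is $B_{ai}$. At $\bar{\mathbf Q}$, we have $B_{ai}>0=B_{aN}$ whenever $i<N$ and $\bar Q_{ia}>0$. We also have $B_{NN}>0=B_{Ni}$ for $i<N$. The resulting strict inequalities between coefficients persist near $\bar{\mathbf Q}$. There, no update $\{i,N\}$ can decrease an entry in the support of $\bar{\mathbf Q}$.

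For small $\lambda>0$, the column-stochastic matrices with $\mathbf Q\succeq(1-\lambda)\bar{\mathbf Q}$ therefore form an invariant set. This set has nonempty interior and lies entrywise within $\lambda$ of $\bar{\mathbf Q}$. Hence $0<\det\mathbf Q<1/V$ throughout it. ■

## V. Examples

### A. A Four-Pixel Scene

Let $N=3$, with abundances $\mathbf e_2$, $\mathbf e_3$, $(0.8,0.2,0)^T$, and $(0.9,0,0.1)^T$. The hull contains every $\mathbf s\in\Delta$ with $s_1\le0.8$. So $\gamma\ge0.8>1/\sqrt2$, and the true triangle is the unique MVES.

Here $(\pi_1,\pi_2,\pi_3)=(0,0.09,0.16)$. The construction in Theorem 1 tilts facet 3 about $(0.8,0.2,0)^T$:

$$\mathbf Q_t=\begin{bmatrix}1+t&0&0\\0&1-4t&0\\-t&4t&1\end{bmatrix},\qquad0<t\le\tfrac19.$$

The exchanged points $(0,0.2,0.8)^T$ and $(0.8,0,0.2)^T$ are interior to $\mathcal P_1$ and $\mathcal P_2$. Also, $\boldsymbol\beta_2-\boldsymbol\beta_1$ is interior to $\mathcal F_1-\mathcal F_2=\{\mathbf v:v_1\le0\le v_2\}$. By Lemma 2, all these matrices are strict fixed points. At $t=1/9$, the area exceeds the minimum by 62%.

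### B. Theorem 2 Cannot Be Made Global

For $1/2\le\theta<1$, take as abundances the vertices of $\{\mathbf s\in\Delta:\max_as_a\le\theta\}$. Then $\gamma\ge\theta$. The reflected simplex

$$\mathbf f_i=(\theta\mathbf 1-\mathbf e_i)/(N\theta-1)$$

encloses the data. The centroid of its $i$th facet has $s_i=\theta$ and equal remaining entries, so it lies in the data hull. Taking $\mathbf y=\mathbf B\mathbf 1$ in Lemma 1 gives $\delta_{\mathcal I}=0$ for every block. Distant fixed points of the LP updates can thus occur for every $k$, at purity levels arbitrarily close to one.

## VI. Conclusion

We have analyzed the facet updates underlying the MVES algorithm. Whenever the data hull is not a simplex, two-facet updates have nonstationary fixed points next to every strict local minimizer. For noiseless data and $k<N$, the exact purity threshold for guaranteed local convergence of random $k$-facet updates is $1/\sqrt{k-1}$, which yields the block size (14). With pure pixels, random pairs and vertex solutions give exact recovery from every start.

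The negative results concern updates that, like those of [2], leave the remaining rows of $\mathbf Q$ unchanged. They do not apply to methods that also rescale those rows. We have not optimized the rate in Theorem 2. It remains open whether exact optimization over blocks of bounded size can remove all distant fixed points at some fixed purity level below one.

## References

[1] M. D. Craig, "Minimum-volume transforms for remotely sensed data," *IEEE Trans. Geosci. Remote Sens.*, vol. 32, no. 3, pp. 542–552, 1994.

[2] T.-H. Chan, C.-Y. Chi, Y.-M. Huang, and W.-K. Ma, "A convex analysis-based minimum-volume enclosing simplex algorithm for hyperspectral unmixing," *IEEE Trans. Signal Process.*, vol. 57, no. 11, pp. 4418–4432, 2009.

[3] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, no. 10, 2015; arXiv:1406.5273.

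[4] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

[5] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[6] J. Li and J. M. Bioucas-Dias, "Minimum volume simplex analysis: A fast algorithm to unmix hyperspectral data," in *Proc. IEEE IGARSS*, 2008.

[7] C. Huang, M. Shao, W.-K. Ma, and A. M.-C. So, "SISAL revisited," *SIAM J. Imaging Sci.*, vol. 15, 2022; arXiv:2107.00386.

[8] K. Huang and X. Fu, "Detecting overlapping and correlated communities without pure nodes: Identifiability and algorithm," in *Proc. ICML*, PMLR 97, pp. 2859–2868, 2019.

[9] C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, and Y. Wang, "Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization," *SIAM J. Imaging Sci.*, vol. 11, 2018; arXiv:1708.02883.

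[10] P. Tseng and S. Yun, "Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization," *J. Optim. Theory Appl.*, vol. 140, pp. 513–535, 2009.

[11] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, pp. 95–110, 1956.

[12] V. Klee, "Facet-centroids and volume minimization," *Studia Sci. Math. Hungar.*, vol. 21, pp. 143–147, 1986.

[13] M. Reitzner, "Central limit theorems for random polytopes," *Probab. Theory Related Fields*, vol. 133, pp. 483–507, 2005.

[14] J. F. C. Kingman, "The coalescent," *Stochastic Process. Appl.*, vol. 13, pp. 235–248, 1982.
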